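# A short proof for the Poisson-dominated Dickman sampler

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Dickman distribution is the law of the nonnegative random variable $X$ satisfying

$$X \stackrel{\mathcal L}{=} U(1+X), \tag{1}$$

with $U$ uniform and independent of $X$. Fawzi in [3] gives an exact sampler for it, based on coupling from the past [9] in the dominated form of Kendall [7]. His main theorem says that the sampler stops, that its output has the Dickman distribution, and that the number $T$ of backward steps has mean

$$1+\int_0^1\frac{e^t-1}{t}\,dt<2.32 .$$

This note gives a shorter proof of all three assertions, for the same algorithm.

Most of the work in [3] goes into the mean. The path of the dominating chain is cut into passages from $k$ to $k-1$, and each passage into excursions. For every $k$, a truncated chain is introduced and its stationary distribution is found by induction. The resulting mean recurrence times are turned into integrals by Taylor's formula, then summed over $k$ and over the initial state. Correctness is proved by a separate limiting argument, with chains started further and further in the past.

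We use one observation for everything: the run of the algorithm from time $0$ and its run from time $-1$ have the same law, and they differ by one update. For the output, this is equation (1) itself. For the running time, it shows that $T$ is finite and that $A(s)=\mathbb E\{Ts^{Z}\}$, where $Z$ is the dominating chain at time $0$, satisfies

$$\frac{d}{ds}\Big(e^{1-s}A(s)\Big)=1+\frac{e^{1-s}-1}{1-s}.$$

Integrating from $0$ to $1$ gives the mean. The proof needs no auxiliary chain, no passage time between individual states, and no theorem about Markov chains.

The algorithm and its domination and coalescence properties are taken from [3]. Devroye and Fawzi published the bound $2.32$ in [2]. We have not been able to consult that text, so our comparison is with [3], the only proof we have seen. Fill and Huber [4, Section 6] trace the use of a Poisson dominating chain to an early draft of their own paper. The running time bounds of [4] and of Cloud and Huber [1] concern different algorithms.

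Two of our ingredients are classical. Viewing a backward construction as a stationary solution of a recursion goes back to Loynes [8], and is developed for perfect sampling by Foss and Tweedie [5]. The first step of our running time analysis is the argument behind Kac's return time formula [6]. What we believe to be new is writing a fixed-point equation for the pair $(Z,T)$ and solving it directly.

Section 2 fixes the setting, and Sections 3.1 to 3.3 contain the algorithm and the whole proof. Section 3.4, which the theorem does not need, shows that the same method covers the Vervaat case $\alpha\ge1$ and gives the full distribution of $T$.

## 2 Preliminaries

### 2.1 Notations

*Uniform* means uniform on $[0,1)$ unless another set is named, and *Poisson* means Poisson with mean $1$. Equality in law is written $\stackrel{\mathcal L}{=}$, and $\mathbb I_E$ is the indicator of $E$. We use the conventions $0^0=1$ and $\infty\cdot 0=0$. As in [3], the algorithm has access to independent uniforms and computes exactly with real numbers.

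### 2.2 Stochastic equations

Equation (1) determines the law of a finite nonnegative $X$. Indeed, let $W_1,W_2,\dots$ be independent uniforms, independent of $X$. Applying (1) $n$ times gives

$$X\stackrel{\mathcal L}{=}W_1+W_1W_2+\dots+W_1\cdots W_n+W_1\cdots W_nX .$$

The right side converges almost surely to $\sum_{n\ge1}W_1\cdots W_n$, which does not involve $X$. So a sampler is exact as soon as its output satisfies (1).

## 3 The procedure

### 3.1 Introduction

For $x\ge0$ and $u,v\in[0,1)$, the update function of [3] is

$$f(x,u,v)=\lfloor u(x+1)\rfloor+\begin{cases}v&\text{if }\lfloor u(x+1)\rfloor\le\lfloor x\rfloor,\\ v(x-\lfloor x\rfloor)&\text{otherwise.}\end{cases}$$

The integers cut $[0,x+1)$ into pieces. The map $f$ selects the piece containing $u(x+1)$ and uses $v$ to choose a new point in that piece. Hence, for independent uniforms $U,V$ and every $x\ge 0$,

$$f(x,U,V)\stackrel{\mathcal L}{=}U(1+x). \tag{2}$$

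### 3.2 Domination

For an integer $n\ge0$, let $g(n,u)=\lfloor u(n+2)\rfloor$. The integer part of $f(x,u,v)$ is $\lfloor u(x+1)\rfloor$, so

$$\lfloor x\rfloor\le n\quad\Longrightarrow\quad\lfloor f(x,u,v)\rfloor\le g(n,u). \tag{3}$$

### 3.3 Time-reversal of the dominating chain

Let $Z_0$ be Poisson. For $j=0,1,2,\dots$, draw $Z_{-j-1}$ from $Z_{-j}$, using fresh randomness, according to

$$\mathbb P\{Z_{-j-1}=n\mid Z_{-j}=k\}=\frac{k!}{(n+2)\,n!}=\frac{k!}{(n+1)!}-\frac{k!}{(n+2)!},\qquad n\ge\max(k-1,0).$$

The last form shows that these probabilities add up to $1$. Then draw two fresh uniforms $U^*_{-j}$ and $V_{-j}$, and set

$$U_{-j}=\frac{Z_{-j}+U^*_{-j}}{Z_{-j-1}+2},\qquad\text{so that}\qquad Z_{-j}=g(Z_{-j-1},U_{-j}).$$

The algorithm generates these variables only as far as it needs them, but for the analysis we continue forever. The history seen from time $0$ and the history seen from time $-1$ are

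$$H=(Z_{-j},U_{-j},V_{-j})_{j\ge0},\qquad \tilde H=(Z_{-j-1},U_{-j-1},V_{-j-1})_{j\ge0}.$$

**Lemma 1.** *The history $\tilde H$ has the same law as $H$. The variables $U_0$ and $V_0$ are uniform, and $\tilde H,U_0,V_0$ are independent.*

*Proof.* The pair $(Z_{-1},U_0)$ can take the value $(n,u)$ only if $Z_0$ equals $k=g(n,u)$. Given $Z_0=k$ and $Z_{-1}=n$, the variable $U_0$ is uniform on $[\frac k{n+2},\frac{k+1}{n+2})$. So for every $n\ge0$ and $u\in[0,1)$, the density of the pair at $(n,u)$ is

$$\frac{e^{-1}}{k!}\cdot\frac{k!}{(n+2)\,n!}\cdot(n+2)=\frac{e^{-1}}{n!}.$$

Thus $Z_{-1}$ is Poisson and $U_0$ is an independent uniform. By construction, $V_0$ is a uniform independent of both. Finally, $\tilde H$ is built from $Z_{-1}$ with fresh randomness, by the rule that builds $H$ from $Z_0$. □

#### 3.3.1 Coalescence

When $f(x,u,v)$ has integer part $0$, we are in the first case of its definition. Together with (3), this gives

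$$\lfloor x\rfloor\le n\ \text{ and }\ g(n,u)=0\quad\Longrightarrow\quad f(x,u,v)=v. \tag{4}$$

#### 3.3.2 The algorithm

The sampler of [3] is the following.

- Generate the history backwards as far as $T=\inf\{j\ge0: Z_{-j}=0\}$.
- Set $Y_{-T}=V_{-T}$.
- For $j=T-1,\dots,0$, set $Y_{-j}=f(Y_{-j-1},U_{-j},V_{-j})$.
- Output $Y_0$.

**Theorem 1** (Fawzi [3]). *The number $T$ of backward steps is almost surely finite, and*

$$\mathbb E\{T\}=1+\int_0^1\frac{e^t-1}{t}\,dt<2.32 .$$

*The output $Y_0$ has the Dickman distribution.*

From now on we write $Z=Z_0$ and $Y=Y_0$. The variables $Z,T,Y$ are functions of $H$, and we let $\tilde Z,\tilde T,\tilde Y$ be the same functions of $\tilde H$. In particular $\tilde Z=Z_{-1}$.

*Proof.* The assertions about $T$ are proved in Section 3.3.3, which does not use $Y$. So $Y$ and $\tilde Y$ are almost surely defined. We claim that

$$Y=f(\tilde Y,U_0,V_0).$$

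If $Z\ne0$, the two runs go back to the same zero of the dominating chain, and the claim is the last forward step of the algorithm. Suppose $Z=0$, so that $Y=V_0$. The forward run that produces $\tilde Y$ starts with integer part $0$, so applying (3) at each of its steps gives $\lfloor\tilde Y\rfloor\le\tilde Z$. Since $g(\tilde Z,U_0)=Z=0$, (4) gives $f(\tilde Y,U_0,V_0)=V_0$, as claimed.

By Lemma 1, $\tilde Y$ has the law of $Y$ and is independent of $(U_0,V_0)$. By (2), $Y$ therefore satisfies (1). □

#### 3.3.3 Analysis of running time

By Lemma 1, $(\tilde Z,\tilde T)$ has the law of $(Z,T)$, and given $\tilde H$ the variable $Z=g(\tilde Z,U_0)$ is uniform on $\{0,\dots,\tilde Z+1\}$. By the definition of $T$,

$$T=(\tilde T+1)\,\mathbb I_{Z\ne0}. \tag{5}$$

**Termination.** For $n\ge0$, (5) gives

$$\mathbb P\{\tilde T\ge n,\ Z=0\}=\mathbb P\{\tilde T\ge n\}-\mathbb P\{T\ge n+1\}=\mathbb P\{T=n\}.$$

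Sum over $n$ and use $\mathbb P\{Z=0\mid\tilde H\}=1/(\tilde Z+2)$ to get

$$\mathbb E\Big\{\frac{T+1}{Z+2}\Big\}=\mathbb E\{(\tilde T+1)\,\mathbb I_{Z=0}\}=\mathbb P\{T<\infty\}. \tag{6}$$

The left side is thus finite, so $T<\infty$ almost surely. Consequently all three terms in (6) equal $1$.

**The mean.** For $0\le s<1$, let $A(s)=\mathbb E\{Ts^Z\}$. By (5) and (6), we have $1+A(s)=\mathbb E\{(\tilde T+1)s^Z\}$. Given $\tilde H$, the mean of $(1-s)s^Z$ is $(1-s^{\tilde Z+2})/(\tilde Z+2)$. Hence

$$(1-s)\big(1+A(s)\big)=\mathbb E\Big\{\frac{T+1}{Z+2}\,\big(1-s^{Z+2}\big)\Big\}.$$

By (6), the right side is a power series in $s$ with absolutely summable coefficients. So $A$ is finite and smooth on $[0,1)$, and we may differentiate term by term. Since $\mathbb E\{s^Z\}=e^{s-1}$, we obtain

$$(1-s)A'(s)-1-A(s)=-s\big(A(s)+e^{s-1}\big).$$

This says $(1-s)(A'-A)=1-se^{s-1}$, or equivalently

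$$\frac{d}{ds}\Big(e^{1-s}A(s)\Big)=\frac{e^{1-s}-s}{1-s}=1+\frac{e^{1-s}-1}{1-s}.$$

We have $A(0)=0$, because $T=0$ when $Z=0$. By monotone convergence, $A(s)\to\mathbb E\{T\}$ as $s\uparrow1$. Integrating, with $t=1-s$,

$$\mathbb E\{T\}=1+\int_0^1\frac{e^t-1}{t}\,dt=1+\sum_{k\ge1}\frac1{k\cdot k!}.$$

After $k=4$, each term of the series is less than a fifth of the previous one. So $\mathbb E\{T\}<1+1+\frac14+\frac1{18}+\frac54\cdot\frac1{96}<2.32$, which completes the proof of Theorem 1. □

### 3.4 Generalization

#### 3.4.1 Vervaat with $\alpha\ge1$

For the equation $X\stackrel{\mathcal L}{=}U^\alpha(1+X)$ with $\alpha\ge1$, the sampler of [3] uses the same history and the same $T$. It starts from $V_{-T}^\alpha$ and applies the update

$$f_\alpha(x,u,v)=\begin{cases}u^\alpha(1+x)&\text{if }u^\alpha(1+x)\ge1,\\ v^\alpha&\text{otherwise.}\end{cases}$$

Conditioned to be less than $1$, the variable $U(1+x)^{1/\alpha}$ is uniform, so (2) holds with $U^\alpha$ on the right. Since $u^\alpha\le u$, (3) still holds, and (4) holds with $v^\alpha$ in place of $v$. The arguments of Sections 2.2 and 3.3.2 therefore show that this sampler is exact too.

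#### 3.4.2 Distribution of the running time

Replacing $T$ by $x^T$ in the computation of the mean gives the whole law of $T$.

**Proposition 1.** *For $0<x<1$,*

$$\mathbb E\{x^T\}=\frac{e^{x-1}}{(1-x)\int_0^1e^{xt}\,t^{-x}\,dt}.$$

*Proof.* Let $F(s)=\mathbb E\{x^Ts^Z\}$, which is an entire function because $Z$ is Poisson. By (5), $x^T$ and $x^{\tilde T+1}$ differ only when $Z=0$. So $F(s)=c+\mathbb E\{x^{\tilde T+1}s^Z\}$, where $c$ does not depend on $s$. Conditioning on $\tilde H$ as before,

$$(1-s)\big(F(s)-c\big)=x\,\mathbb E\Big\{x^T\,\frac{1-s^{Z+2}}{Z+2}\Big\}.$$

Differentiation gives $(1-s)F'-(1-xs)F=-c$. At $s=1$ this shows that $c=(1-x)\mathbb E\{x^T\}$. For $s<1$ it can be written

$$\frac{d}{ds}\Big(e^{-xs}(1-s)^{1-x}F(s)\Big)=-c\,e^{-xs}(1-s)^{-x}.$$

Integrate over $[0,1]$ and use $F(0)=e^{-1}$. The result is $e^{-1}=c\,e^{-x}\int_0^1e^{xt}t^{-x}\,dt$, which is the stated formula. □
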